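\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\E}{{\rm E}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Goodness-of-fit tests for count distributions\\that are insensitive to independent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many tests for count data fit a model by its first $m$ moments and then compare the values of a real functional at the data and at the fitted model. These tests are classified, on the set of all count laws with positive probability of zero and finite moment of order $m+1$, under two requirements. The sign of the comparison must respect the simplest shape that the likelihood ratio can have (a U shape when $m=1$), and it must not change when the same independent count is added to both laws. No continuity is assumed. Apart from a trivial case, the sign is necessarily that of an average over $[0,1]$ of the normalized logarithmic derivative of the ratio of the two probability generating functions. If the sign must also survive clustering, exactly two tests remain: the zero-frequency test and the test based on the moment of order $m+1$. The proof rests on a converse to variation diminishing. If the ratio of the generating functions has no critical point in $(0,1)$, the moments of order $m+1$ differ, and the law with the smaller one has an exponential moment, then suitable negative binomial noise gives the likelihood ratio that simplest shape.
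\end{abstract}

\section{Introduction}
Models for count data are commonly checked in one of two ways. The first compares the lowest moment not used in the fit with its fitted value, as in the dispersion test for the Poisson law (\citealt{fisher1950}). The second does the same with the frequency of zeros (\citealt{rao1956}). Both ideas also appear in the treatment of the Negative Binomial law by \cite{anscombe1950}. A large later literature uses the probability generating function (p.g.f.) on $[0,1]$, and often establishes consistency over a class of alternatives which is itself defined through the p.g.f.\ (e.g., \citealt{meintanis2008,puig2020}).

\cite{dinoia2021} connected the frequency of zeros with the p.g.f. Let $f$ be the p.g.f.\ of the data and $g$ that of a one-parameter model with the same mean. They introduced the class $\Delta$ of alternatives for which $(f/g)'$ has constant sign on $[0,1]$, and observed that on this class the $L^1$ norm of $(f/g)'$ depends only on the two probabilities of zero. Their motivating alternatives arise by adding an independent count or by thinning, and they left open the case of several parameters. Their construction prompts three questions. What does membership of $\Delta$ say about the probabilities of the counts? Is the ratio of the p.g.f.s on $[0,1]$ more than a convenient choice? And what singles out the value zero?

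In this paper the three questions are answered, for models fitted by any number $m$ of moments, starting from the fact that $f/g$ does not change when an independent count is added to both laws. Theorem~\ref{thm:shape} shows, in the case $m=1$, that $\Delta$ consists of the alternatives whose likelihood ratio becomes U-shaped or unimodal after such an addition. This holds up to boundary cases, which are determined exactly, provided that the less dispersed law has an exponential moment. The main result, Theorem~\ref{thm:main}, concerns all laws with positive probability of zero and finite moment of order $m+1$. If a real functional respects these shapes, and its comparisons are not affected by independent noise, then it compares laws through an average of the logarithmic derivative of $f/g$ on $[0,1]$, unless it is trivial. Consequently, $\Delta$ is exactly the set of alternatives on which no two such tests point in opposite directions. If clustering must not affect the comparisons either, only the two classical tests survive (Theorem~\ref{thm:two}).

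The closest results come from decision theory. \cite{pomatto2020} proved that, on the real line, independent noise turns a difference of means or variances into first- or second-order stochastic dominance. \cite{mu2024} classified the additive statistics that are monotone for the usual stochastic order, on bounded variables and on variables with everywhere finite moment generating function. The strategy of deducing a classification from a theorem on added noise is taken from these two papers. On real laws with a finite moment of given order $p\ge1$ only multiples of the mean remain (\citealt{fritz2019}). Earlier, \cite{gerber1981} and \cite{goovaerts2004} obtained mixture representations by assuming monotonicity for orders defined directly through transforms. The present setting differs in three respects. Monotonicity is required only for orders of likelihood ratio type, which convolution does not preserve, and this weaker requirement admits new functionals. Heavy tails are allowed, yet a whole interval of solutions survives. Finally, the existence of an additive and continuous representation is a conclusion rather than an assumption.

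Section~\ref{sec:prelim} fixes the notation and states the two requirements. The class of alternatives is studied in Section~\ref{sec:class} and the tests are classified in Section~\ref{sec:tests}. Section~\ref{sec:families} treats some standard families, Section~\ref{sec:asym} gives limit distributions, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Preliminaries}
\label{sec:prelim}
A \emph{count} is a random variable with values in $\bbN_0$ and positive probability of zero, and its law is identified with its p.g.f. Throughout, $X,Y,Z$ are independent counts with p.g.f.s $f,g,h$ and probabilities $q_k,p_k,z_k$. A count is \emph{light} if its p.g.f.\ has radius of convergence greater than one.

Fix an integer $m\ge0$. Two counts are \emph{matched} if their moments of order $1,\ldots,m$ are finite and equal. Let $\cP$ be the set of counts with finite moment of order $m+1$. For $m=1$ this is the setting of \cite{dinoia2021}.

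A real sequence $(y_k)$, indexed by an interval of integers, is of \emph{type $j$} if there are non-increasing \emph{labels} $\ell_k\in\{0,\ldots,j\}$ such that $(-1)^{\ell_k}y_k\ge0$ for all $k$. The following is a discrete form of Rolle's theorem.

\begin{lemma}
\label{lem:rolle}
If $(y_{k+1}-y_k)$ is of type $j$, then $(y_k)$ is of type $j+1$.
\end{lemma}

\begin{proof}
Along a stretch where the increments have label $i$, the sequence $(-1)^iy_k$ is non-decreasing. Give $y_k$ the label $i+1$ if $(-1)^iy_k<0$ and the label $i$ otherwise. A final term, if there is one, is attached to the last stretch.
\end{proof}

The likelihood ratio of $X$ to $Y$ is $L_k=q_k/p_k\in[0,\infty]$, with $L_k=L_{k-1}$ when $q_k=p_k=0$. Write $f\rhd g$ if the signs of the increments of $L$ form a sequence of type $m$. For $m=0$ this is the likelihood ratio order. For $m=1$ it says that $L$ first decreases and then increases, which for matched laws is the notion of over-dispersion of \cite{whitt1985}. In general $L$ has at most $m+1$ monotone pieces. Distinct matched laws cannot have fewer, since $q_k-p_k$ must change sign at least $m+1$ times.

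Consider a test which compares a functional $T:\cP\to\bbR$ at the law of the data with its value at the matched member of the model. Its \emph{verdict} on a matched pair $(f,g)$ is $\sign(T(f)-T(g))\in\{-1,0,1\}$. The functional is called \emph{coherent} if, for all matched $f,g\in\cP$,
\begin{itemize}
\item[(M)] $f\rhd g$ implies $T(f)\ge T(g)$;
\item[(N)] for every $h\in\cP$, the verdict on $(fh,gh)$ equals the verdict on $(f,g)$.
\end{itemize}
It is \emph{trivial} if all its verdicts are zero.

For $m=1$, (M) holds for every functional that increases in the convex order. Requirement (N) says that a background count, present in the data and correctly included in the model, does not alter the direction of the misfit. This can fail for familiar functionals. Let $X$ be uniform on $\{0,2\}$ and let $Y$ take the values $0,1,5$ with probabilities $0.4,0.5,0.1$. Their mean absolute deviations are $1$ and $0.8$, but they become $1$ and $1.05$ after a Bernoulli$(1/2)$ variable is added.

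For matched $f,g\in\cP$ and $\rho=f/g$, put
$$
\eta_\rho(s)=\frac{\rho'(s)}{(s-1)^m\rho(s)}\quad(0\le s<1),\qquad \eta_\rho(1)=\frac{\E[X^{m+1}]-\E[Y^{m+1}]}{m!}.
$$
By Taylor's formula $\eta_\rho$ is continuous on $[0,1]$. Given a probability measure $\nu$ on $[0,1]$, define the bounded linear functional
$$
A_\nu(F)=\int \frac{F'(s)-\sum_{i=0}^{m-1}F^{(i+1)}(1)(s-1)^i/i!}{(s-1)^m}\,\nu(ds)
$$
on $C^{m+1}[0,1]$, the integrand being extended to $s=1$ by continuity. With $\Phi_\nu(f)=A_\nu(\log f)$, matched pairs satisfy
\begin{equation}
\label{eq:Phi}
\Phi_\nu(f)-\Phi_\nu(g)=\int\eta_{f/g}\,d\nu .
\end{equation}
The point mass $\nu=\delta_1$ compares the moments of order $m+1$. For
$$
\nu_0(ds)=(m+1)(1-s)^m\,ds
$$
the integral equals $(-1)^{m+1}(m+1)\log(q_0/p_0)$, so $\nu_0$ gives the zero-frequency test.

\section{The class of alternatives}
\label{sec:class}
A monotone likelihood ratio yields a monotone ratio of p.g.f.s, which is the Laplace transform ratio order of \cite{shaked1997}. The converse is false, but the next theorem shows that it essentially holds up to independent noise.

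\begin{theorem}
\label{thm:shape}
Let $X$ and $Y$ be matched counts with different laws and $\E[Y^{m+1}]<\infty$. Consider the condition
\begin{equation}
\label{eq:strict}
(-1)^m(f/g)'>0\ \text{ on }(0,1),\qquad \E[Y^{m+1}]<\E[X^{m+1}]\le\infty .
\end{equation}
\begin{itemize}
\item[(i)] If $fh\rhd gh$ for some count $Z$, then \eqref{eq:strict} holds. Moreover, $Y$ is light if $X$ is light.
\item[(ii)] If \eqref{eq:strict} holds and $Y$ is light, then $fh\rhd gh$ for some Negative Binomial $Z$.
\end{itemize}
\end{theorem}

The criterion is therefore necessary and sufficient as soon as one of the two laws is light. Take $m=1$ and a light model $g$. The alternatives whose likelihood ratio can be made U-shaped are exactly those with $(f/g)'<0$ on $(0,1)$ and larger variance. Those whose likelihood ratio can be made unimodal are exactly the light ones with $(f/g)'>0$ on $(0,1)$ and smaller variance.

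The multiplier $(1-s/b)^{-r-1}$ used below goes back to the work of \cite{fekete1912} on Descartes' rule of signs. Here one needs to control all the differences of a quotient of two smoothed sequences. Fix $b>1$ and, for an integer $r\ge0$, let $h_r$ be the Negative Binomial p.g.f.\ with $z_k\propto\binom{k+r}{r}b^{-k}$. For a power series $F=\sum_jF_js^j$, let $K_rF(k)$ be the $k$-th coefficient of $Fh_r$ divided by $z_k$. For $r\ge1$ put
$$
s_k=\frac{bk}{k+r},\qquad d_r(k)=s_{k+1}-s_k=\frac{br}{(k+r)(k+r+1)},\qquad Dy(k)=\frac{y(k+1)-y(k)}{d_r(k)} .
$$
In terms of falling factorials,
$$
K_rF(k)=\sum_jF_j\,\beta_{r,j}(k),\qquad \beta_{r,j}(k)=b^j\frac{(k)_j}{(k+r)_j}=s_ks_{k-1}\cdots s_{k-j+1},
$$
with $\beta_{r,j}(k)=0$ for $j>k$. For $j\ge1$, direct computation gives
\begin{equation}
\label{eq:beta}
\beta_{r,j}(k)\le s_k\,\beta_{r-1,j-1}(k),\qquad \beta_{r,j}(k+1)-\beta_{r,j}(k)=d_r(k)\,j\,\beta_{r-1,j-1}(k).
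\end{equation}
The second relation says that $DK_rF=K_{r-1}F'$.

\begin{lemma}
\label{lem:smooth}
The following statements hold as $r\to\infty$.
\begin{itemize}
\item[(a)] If the radius of convergence of $F$ exceeds $a\in(0,b]$, then for each fixed $i\ge0$, $K_{r-i}F(k)-F(s_k)\to0$ uniformly over the $k$ with $s_k\le a$.
\item[(b)] Let the radius of convergence of $g$ exceed $b$, and fix $n$. There are sequences $y_{n,0},\ldots,y_{n,n}$, depending only on $r,b,g$, such that for every power series $F$
$$
D^n\Big(\frac{K_rF}{K_rg}\Big)=\sum_{i=0}^ny_{n,i}\,K_{r-i}F^{(i)},
$$
and $y_{n,i}(k)-\binom ni(1/g)^{(n-i)}(s_k)\to0$ uniformly in $k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) One has $0\le\beta_{r,j}(k)\le s_k^j$. Since $d_r\le b/r$, also $\beta_{r,j}(k)-s_k^j\to0$ uniformly in $k$ for each $j$. Dominated convergence settles the case $i=0$. The general case follows because replacing $r$ by $r-i$ moves each $s_k$ by at most $bi/r$.

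(b) Call a sequence $y$, depending on $r$, \emph{$n$-regular with limit} $\varphi\in C^\infty[0,b]$ if $D^iy(k)-\varphi^{(i)}(s_k)\to0$ uniformly in $k$ for $i\le n$. Call it \emph{regular} if this holds for all $n$. The sequence $s_k$ is regular with limit $s$, and $e(k)=1/(k+r)=(b-s_k)/(br)$ is regular with limit $0$.

Sums and products of $n$-regular sequences are $n$-regular with the corresponding limits, and so are reciprocals when the limit has no zero. This is clear for $n=0$. If it holds for $n$, then $d_r=(b-s_k)e/(1+e)$ is $n$-regular with limit $0$, and the rules
$$
D(xy)=x\,Dy+y\,Dx+d_r\,Dx\,Dy,\qquad D(1/y)=-\frac{Dy}{y\,(y+d_r\,Dy)}
$$
give the claim for $n+1$. In particular
$$
t_i=\frac{d_{r-i}}{d_r}=\frac{(1-i/r)(1+e)}{(1-ie)(1-(i-1)e)}
$$
is regular with limit $1$.

By \eqref{eq:beta}, $DK_{r-i}F^{(i)}=t_i\,K_{r-i-1}F^{(i+1)}$. Starting from (a), induction on $n$ shows that every $K_{r-i}g^{(i)}$ is $n$-regular with limit $g^{(i)}$. Hence $y_{0,0}=1/K_rg$ is regular with limit $1/g$. Finally,
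$$
D\big(y\,K_{r-i}F^{(i)}\big)=(Dy)\,K_{r-i}F^{(i)}+(y+d_r\,Dy)\,t_i\,K_{r-i-1}F^{(i+1)} .
$$
Iterating this identity produces regular coefficients $y_{n,i}$, whose limits follow from Pascal's rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
(i) The argument uses ratios of partial sums, as in the monotonicity rules of \cite{pinelis2008}. Let $Q^{(i)}_k$ and $P^{(i)}_k$ be the coefficients of $fh/(1-s)^i$ and $gh/(1-s)^i$, and put $L^{(i)}=Q^{(i)}/P^{(i)}$. Thus $L^{(0)}$ is the likelihood ratio of $X+Z$ to $Y+Z$.

For $i\le m$, the coefficients of $(f-g)/(s-1)^i$ are the differences of the $i$-fold tail sums of $q$ and $p$. They are absolutely summable, with sum $\E\binom Xi-\E\binom Yi=0$. The same is true after multiplication by $h$, and therefore
\begin{equation}
\label{eq:limit}
Q^{(i)}_k-P^{(i)}_k\to0,\qquad L^{(i)}_k\to1\qquad(k\to\infty,\ 1\le i\le m+1).
\end{equation}

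Suppose that the steps $k\to k+1$ of $L=L^{(i)}$ carry labels $\ell_k\le m$, and put $M=L^{(i+1)}$. Then $M_0=L_0$, and $M_{k+1}$ lies between $M_k$ and $L_{k+1}$. Give step $k$ of $M$ the label $\ell_k$ if $(-1)^{\ell_k}L_{k+1}\ge(-1)^{\ell_k}M_k$, and the label $\ell_k+1$ otherwise. The first case occurs at $k=0$. Once it occurs, it persists as long as $\ell_k$ stays constant. Hence the new labels are non-increasing, at most $m$, and at least as large as the old ones.

Now let $1\le i\le m$, and suppose that all the labels of $L^{(i)}$ are at least $j$. If $L^{(i+1)}$ has label $j$ from step $k_0$ onwards, so does $L^{(i)}$. With $\sigma=(-1)^j$, both $\sigma L^{(i)}$ and $\sigma L^{(i+1)}$ then increase to $\sigma$, so that
$$
\sigma\big(Q^{(i)}_k-P^{(i)}_k\big)\le0,\qquad\sigma\big(Q^{(i+1)}_k-P^{(i+1)}_k\big)\le0\qquad(k\ge k_0).
$$
By the first inequality, the second sequence is non-increasing for $k\ge k_0$. By \eqref{eq:limit} it tends to zero, so it vanishes there. Thus $L^{(i+1)}_k=1$ for $k\ge k_0$, and if $j<m$ the label $j$ can be replaced by $j+1$.

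Starting with $L^{(1)}$ and $j=0$, one finds that all the steps of $L^{(m+1)}$ can be given the label $m$. So $(-1)^mL^{(m+1)}$ is non-decreasing, and it is not constant because $f\ne g$. For $0<s<1$, the number $s(f/g)'(s)$ is the covariance of $k$ and $L^{(m+1)}_k$ under the positive weights proportional to $P^{(m+1)}_ks^k$. This gives the first inequality in \eqref{eq:strict}. Since $L^{(m+1)}$ tends to one, it also follows that
\begin{equation}
\label{eq:cx}
h\,(f-g)/(s-1)^{m+1}\ \text{ has non-negative coefficients, not all zero.}
\end{equation}
Letting $s\uparrow1$ gives $\E[X^{m+1}]>\E[Y^{m+1}]$.

For the last assertion, note first that some step $k_1$ of $L^{(0)}$ has label $0$ and ends above one. Otherwise, the preceding argument would also apply with $i=j=0$. It would then remove one label more and give $L^{(m+1)}\equiv1$, that is $f=g$. Hence $Q^{(0)}_k\ge cP^{(0)}_k$ for all $k>k_1$ and some $c>1$. If $X$ is light, choose $s>1$ with $f(s)<c$. For $I_R=\E[\min(s^{Y+Z},R)]$,
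$$
cI_R-cs^{k_1}\le\E[\min(s^{X+Z},R)]\le f(s)\,\E[\min(s^Z,R)]\le f(s)I_R .
$$
So $I_R$ remains bounded as $R\to\infty$, and $Y$ is light.

(ii) Fix $b_0\in(1,2]$ smaller than the radius of convergence of $g$, and put
$$
c=\frac1{2g(b_0)},\qquad C=1+\max_{i\le m}\max_{[0,b_0]}\binom{m+1}{i}\big|(1/g)^{(m+1-i)}\big| .
$$
Let $f_N=\sum_{j\le N}q_js^j$. As $N\to\infty$, $(f_N/g)^{(m+1)}(1)$ tends to $\E[X^{m+1}]-\E[Y^{m+1}]>0$. Fix $N>m$ such that this derivative is positive and $2/(N+1-m)\le c/((m+1)C)$. Then fix $0<a<1<b\le b_0$ such that $(f_N/g)^{(m+1)}>0$ on $[a,b]$. The likelihood ratio of $fh_r$ to $gh_r$ is $L=K_rf/K_rg$. It is examined for large $r$ in three ranges of $k$.

\emph{Upper range.} The series $F=f-f_N$ has non-negative coefficients and only terms of degree greater than $N$. By the inequality in \eqref{eq:beta},
$$
0\le K_{r-i}F^{(i)}\le\frac{2}{N+1-m}\,K_{r-i-1}F^{(i+1)}\qquad(0\le i\le m).
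$$
For large $r$ one has $y_{m+1,m+1}\ge c$ and $|y_{m+1,i}|\le C$ for $i\le m$. By Lemma~\ref{lem:smooth}(b) and the choice of $N$, $D^{m+1}(K_rF/K_rg)\ge0$. Applying the lemma to $f_N$ then gives, uniformly in $k$,
$$
D^{m+1}L(k)\ge(f_N/g)^{(m+1)}(s_k)+o(1).
$$
So $D^{m+1}L>0$ on $\{k:s_k\ge a\}$. By $m$ applications of Lemma~\ref{lem:rolle}, $DL$ is of type $m$ on this range.

\emph{Lower range.} Now let $F=f-(q_0/p_0)g=F_ds^d+\cdots$, where $d\ge1$ and $F_d\neq0$. By \eqref{eq:strict}, $(-1)^mF_d>0$. Since $L$ and $K_rF/K_rg$ differ by a constant,
$$
DL=y_{1,1}K_{r-1}F'+y_{1,0}K_rF .
$$
Put $\beta=\beta_{r-1,d-1}(k)$. For $r\ge2$ and $j\ge d$ one has $\beta_{r-1,j-1}(k)\le(2s_k)^{j-d}\beta$. Together with \eqref{eq:beta}, this gives
$$
|K_{r-1}F'(k)-dF_d\beta|+|K_rF(k)|\le C's_k\beta\qquad(s_k\le1/4),
$$
with $C'$ independent of $r$ and $k$. For large $r$, the sequences $y_{1,0}$ and $y_{1,1}$ are uniformly bounded and $y_{1,1}\ge c$. Hence there is $a_0\in(0,a)$, independent of $r$, such that $(-1)^mDL(k)\ge0$ when $s_k\le a_0$.

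\emph{Middle range.} For $a_0\le s_k\le a$, Lemma~\ref{lem:smooth} gives $DL(k)=(f/g)'(s_k)+o(1)$ uniformly, so $(-1)^mDL(k)>0$.

Giving the label $m$ to every $k$ with $s_k<a$ shows that $DL$ is of type $m$ on $\bbN_0$.
\end{proof}

\section{The test statistics}
\label{sec:tests}

\begin{theorem}
\label{thm:main}
A functional $T:\cP\to\bbR$ is coherent and non-trivial if and only if there is a probability measure $\nu$ on $[0,1]$ such that
\begin{equation}
\label{eq:rep}
\sign\big(T(f)-T(g)\big)=\sign\int\eta_{f/g}\,d\nu
\end{equation}
for all matched $f,g\in\cP$. The measure $\nu$ is unique.
\end{theorem}

The main difficulty comes from heavy tails. By Theorem~\ref{thm:shape}(i), no noise can place a light law above a heavy-tailed one, so the verdict on such a pair cannot be obtained from one use of (M) and (N). Steps 3 and 4 below deal with this. Step 3 combines an idea of \cite{fritz2019}, the summation of infinitely many small independent tails, with the argument by which \cite{debreu1954} showed that a lexicographic order has no real representation.

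\begin{proof}
Let $\cG$ be the multiplicative group of the ratios of matched elements of $\cP$. The map $\rho\mapsto\eta_\rho$ is injective on $\cG$ and turns products into sums.

If $F$ is a real polynomial with $F(1)=0$, write $F=\sum_kc_k(s^k-1)$ and separate the positive and negative $c_k$. This expresses $e^F$ as a ratio of two entire compound Poisson p.g.f.s, which are matched when $(s-1)^{m+1}$ divides $F$. Hence every real polynomial equals $\eta_\rho$ for some $\rho\in\cG$. In particular, for real $t$,
$$
u^t=\exp\Big\{\frac{t(s-1)^{m+1}}{m+1}\Big\}\in\cG,\qquad\eta_{u^t}\equiv t .
$$

If \eqref{eq:rep} holds, then (N) is immediate, (M) follows from Theorem~\ref{thm:shape}(i), and the ratio $u$ shows that $T$ is non-trivial. Conversely, let $T$ be coherent and non-trivial.

\medskip
\emph{Step 1: an order on $\cG$.} Suppose that $f/g=f_1/g_1$ for two matched pairs. By (N), their verdicts equal those on $(fg_1,gg_1)$ and $(f_1g,g_1g)$, which are the same pair. One may therefore write $f/g\succeq1$ when $T(f)\ge T(g)$, and $\rho\succeq\rho_1$ when $\rho/\rho_1\succeq1$. If $f/g\succeq1$ and $f_1/g_1\succeq1$, then $T(ff_1)\ge T(gf_1)\ge T(gg_1)$. So $\succeq$ is a total preorder compatible with multiplication. Denote its strict part by $\succ$. It has the following property.
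\begin{itemize}
\item[($*$)] There are no $\zeta\succ1$ and mutually matched $v_t\in\cP$, $0<t<1$, such that $v_{t'}/v_t\succeq\zeta$ whenever $t<t'$.
\end{itemize}
Indeed, writing $\zeta=f/g$, one would have $T(v_tg)<T(v_tf)\le T(v_{t'}g)$ for $t<t'$. This would give uncountably many disjoint non-empty open intervals in $\bbR$.

\medskip
\emph{Step 2: light denominators.} Let $\cQ$ be the set of the ratios $f/g$ with $f\in\cP$ and $g$ light, not necessarily matched. It is closed under products. It contains $\cP$ and every $e^F$ with $F$ a real polynomial vanishing at $1$.

It also contains $1/B$ whenever $B$ is a polynomial which is positive on $[0,1]$ and has $B(1)=1$. To see this, choose $b>1$ with $B>0$ on $[0,b]$. By Lemma~\ref{lem:smooth}(a), $Bh_r$ is a light p.g.f.\ for large $r$, and $1/B=h_r/(Bh_r)$.

Whether a pair in $\cP$ is matched depends only on its ratio. Hence Theorem~\ref{thm:shape}(ii), (M) and (N) give
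\begin{equation}
\label{eq:light}
\rho\in\cG\cap\cQ,\quad\eta_\rho>0\ \text{ on }(0,1]\quad\Longrightarrow\quad\rho\succeq1 .
\end{equation}

\medskip
\emph{Step 3: small heavy tails.} For a non-negative sequence $a=(a_k)_{k\ge1}$ with $|a|=\sum_kk^{m+1}a_k<\infty$, put
$$
\omega_a=\exp\Big\{\sum_ka_kR_k\Big\},\qquad R_k(s)=s^k-\sum_{i=0}^m\binom ki(s-1)^i .
$$
This is a compound Poisson p.g.f.\ multiplied by the exponential of a polynomial, and it lies in $\cG\cap\cQ$. For $k\le m$, $R_k=0$. For $k>m$, Taylor's formula shows that $0<R_k'(s)/(s-1)^m\le k^{m+1}$ on $(0,1]$. So $0\le\eta_{\omega_a}\le|a|$. Moreover $\omega_a\succeq1$, because either $\omega_a=1$ or \eqref{eq:light} applies. The claim of this step is
\begin{equation}
\label{eq:small}
|a|<\varepsilon\quad\Longrightarrow\quad u^\varepsilon\succeq\omega_a .
\end{equation}

Suppose instead that $\zeta=\omega_a/u^\varepsilon\succ1$. Let $a^N$ be obtained from $a$ by setting its first $N$ terms to zero. Then $\omega_{a^N}/\zeta=u^\varepsilon/\omega_{a-a^N}$ is the exponential of a polynomial, and its $\eta$ is positive. By \eqref{eq:light}, $\omega_{a^N}\succeq\zeta$ for every $N$.

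Choose $N_j$ with $\sum_j|a^{N_j}|<\infty$, enumerate the rationals of $(0,1)$ as $(x_j)$, and put
$$
v=\exp\Big\{C\sum_{i=1}^{m+1}(s^i-1)\Big\},\qquad v_t=v\prod_{j:\,x_j<t}\omega_{a^{N_j}} .
$$
The polynomial $R_k-(s^k-1)$ is a combination of $s-1,\ldots,s^m-1$ with coefficients $O(k^m)$. So, for $C$ large enough, every $v_t$ is a compound Poisson p.g.f.\ in $\cP$, matched with $v$. For $t<t'$, the ratio $v_{t'}/v_t$ is the product of some $\omega_{a^{N_j}}$ and another function of the form $\omega_{a'}$. Hence $v_{t'}/v_t\succeq\zeta$, contrary to ($*$).

\medskip
\emph{Step 4: arbitrary denominators.} The claim is now
\begin{equation}
\label{eq:key}
\rho\in\cG,\quad\eta_\rho>0\ \text{ on }[0,1]\quad\Longrightarrow\quad\rho\succeq1 .
\end{equation}
Let $\rho=f/g$ and $0<\varepsilon<\min\eta_\rho$. After multiplying $f$ and $g$ by a Poisson p.g.f., one may assume that $p_k>0$ for all $k$. First, $g$ is replaced by a slightly larger law whose p.g.f.\ has no zero on the unit circle.

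By a count of dimensions, there is a non-zero polynomial $R$ of degree at most $m+1$ such that $w_k=R(\min(k,m+3))$ satisfies $\sum_kk^ip_kw_k=0$ for $0\le i\le m$. The sequence $w$ must change sign at least $m+1$ times. So $R$ has degree $m+1$, and its leading coefficient may be taken positive. Put
$$
\widetilde g(s)=g(s)+\delta\sum_kp_kw_ks^k+(1-s)^{m+1}(c_0+c_1s).
$$
Take $\delta>0$ small, and then $(c_0,c_1)$ in a small neighbourhood of the origin. Then $\widetilde g$ belongs to $\cP$, is matched with $g$, and is close enough to $g$ in $C^{m+1}[0,1]$ that $\eta_{f/\widetilde g}>\varepsilon$. Its likelihood ratio to $g$ has positive differences of order $m+1$ on $\{0,\ldots,m+3\}$ and is constant from $m+3$ onwards. By Lemma~\ref{lem:rolle}, $\widetilde g\rhd g$, so $\widetilde g/g\succeq1$.

For $|s|=1$ and $s\ne\pm1$, the equation $\widetilde g(s)=0$ determines $(c_0,c_1)$ as a $C^1$ function of $s$. For $s=-1$ it defines a line, and $\widetilde g(1)=1$. These curves have planar measure zero. Hence $(c_0,c_1)$ can be chosen so that $\widetilde g$ has no zero on the unit circle.

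Next, $\widetilde g$ is factorized. It has finitely many zeros in the open unit disc, none of them in $[0,1]$. Let $B$ be the real polynomial with the same zeros and multiplicities, normalized by $B(1)=1$. Consider the commutative Banach algebra of the power series with $\sum_k(1+k)^{m+1}|F_k|<\infty$. If an element $F$ vanishes at $s_0$ with $|s_0|<1$, then $F/(s-s_0)$ has coefficients $\sum_{j>k}F_js_0^{j-k-1}$ and is again in the algebra. So $\widetilde g/B$ belongs to it.

By Gelfand theory, an element of this algebra is invertible when it has no zero on the closed unit disc. In a commutative Banach algebra, an element joined to the identity by a path of invertible elements is an exponential (see \citealt{rudin1991}, Chapters 10 and 11, for both facts). The dilations $(\widetilde g/B)(ts)$, $0\le t\le1$, join $\widetilde g/B$ to a positive constant. Since $\widetilde g/B$ is positive on $[0,1]$ and equals one at $s=1$,
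$$
\widetilde g=B\exp\Big\{\sum_{k\ge1}e_k(s^k-1)\Big\},\qquad e_k\in\bbR,\qquad\sum_kk^{m+1}|e_k|<\infty .
$$
Let $a_k=\max(e_k,0)$ for $k>N$ and $a_k=0$ otherwise, with $N$ so large that $|a|<\varepsilon$. The function $\rho_1=(f/\widetilde g)\,\omega_a\,u^{-\varepsilon}$ lies in $\cG$. It is the product of $f$, $1/B$, a compound Poisson element of $\cP$ and the exponential of a polynomial, so it also lies in $\cQ$. As $\eta_{\rho_1}>0$, \eqref{eq:light} gives $\rho_1\succeq1$. By \eqref{eq:small},
$$
\rho=\frac{\widetilde g}{g}\cdot\rho_1\cdot\frac{u^\varepsilon}{\omega_a}\succeq1 .
$$

\medskip
\emph{Step 5: the representation.} By \eqref{eq:key}, each $\rho\in\cG$ satisfies $u^n\succeq\rho\succeq u^{-n}$ for some positive integer $n$. Since $T$ is non-trivial, $u\succ1$. Then $u^t\succ1$ for every $t>0$, because $u^{nt}\succeq u$ for large $n$. Define
$$
\Lambda(\rho)=\sup\{t\in\bbR:\rho\succeq u^t\}.
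$$
By \eqref{eq:key}, $\min\eta_\rho\le\Lambda(\rho)\le\max\eta_\rho$. Moreover $\rho\succ u^t$ for $t<\Lambda(\rho)$ and $u^t\succ\rho$ for $t>\Lambda(\rho)$, which implies $\Lambda(\rho\rho_1)=\Lambda(\rho)+\Lambda(\rho_1)$.

As a function of $\eta_\rho$, $\Lambda$ is therefore additive, positive and Lipschitz for the uniform norm. Its restriction to the polynomials is linear. The theorems of Weierstrass and Riesz give a probability measure $\nu$ with $\Lambda(\rho)=\int\eta_\rho\,d\nu$ on all of $\cG$. This proves \eqref{eq:rep} when $\Lambda(f/g)\ne0$.

Suppose that $\Lambda(\rho)=0$ and $\rho\succ1$. With $v$ as in Step 3 and $C$ large, the functions $v_t=vu^t$, $0<t<1$, are matched elements of $\cP$. They satisfy $v_{t'}/v_t\succeq\rho$ for $t<t'$, contrary to ($*$). The same argument applies to $1/\rho$, so the verdict is zero whenever $\Lambda(\rho)=0$.

Finally, under \eqref{eq:rep}, $\int\eta_\rho\,d\nu$ is the only $t$ for which $\rho u^{-t}$ has verdict zero. So $T$ determines the integrals of all polynomials, and hence $\nu$.
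\end{proof}

Taking point masses for $\nu$ gives a second description of $\Delta$, which involves neither boundary cases nor exponential moments.

\begin{corollary}
\label{cor:delta}
For matched $f,g\in\cP$, the inequality $T(f)\ge T(g)$ holds for every coherent $T$ if and only if $(-1)^m(f/g)'\ge0$ on $[0,1]$. If $(f/g)'$ changes sign, then there are two coherent functionals with opposite verdicts, and a non-trivial one with verdict zero.
\end{corollary}

Counts are also distorted when each counted unit is independently replaced by a random number of units with p.g.f.\ $\phi$, so that $f$ becomes $f\circ\phi$. The operation is called a \emph{clustering} if this number is bounded and at least one. It is a \emph{thinning} if $\phi(s)=1-a+as$ with $0<a<1$. Both operations preserve $\cP$ and matched pairs.

\begin{theorem}
\label{thm:two}
Let $T$ be coherent and non-trivial. Its verdicts are unchanged by every clustering if and only if they coincide with those of
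$$
(-1)^{m+1}P(X=0)\qquad\text{or with those of}\qquad\E[X^{m+1}] .
$$
They are unchanged by every thinning if and only if they coincide with those of $\E[X^{m+1}]$.
\end{theorem}

\begin{proof}
A clustering preserves the probability of zero. Both operations multiply the difference of the moments of order $m+1$ of a matched pair by $\phi'(1)^{m+1}$. This proves sufficiency.

Conversely, let $\nu$ represent $T$, and suppose that $\phi$ preserves the verdicts. On the polynomials $F$ divisible by $(1-s)^{m+1}$, the linear functionals $A_\nu(F\circ\phi)$ and $A_\nu(F)$ have the same sign, so they are proportional. Assume that $\nu\ne\delta_1$. Then
$$
\alpha_j=A_\nu\big((1-s)^j\big)=(-1)^{m+1}j\int(1-s)^{j-m-1}\,\nu(ds)\ne0\qquad(j\ge m+1).
$$
A thinning replaces $\alpha_j$ by $a^j\alpha_j$, which contradicts proportionality.

For clusterings, take $\phi(s)=(1-a)s+as^d$ with $d=2$ and $d=3$, and differentiate the proportionality relation at $a=0$. This gives constants $c,c'$ such that, for all $j\ge m+1$,
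$$
j(\alpha_j-\alpha_{j+1})=c\,\alpha_j,\qquad j(2\alpha_j-3\alpha_{j+1}+\alpha_{j+2})=c'\alpha_j .
$$
Substituting the first relation into the second yields $c'=c+(c+c^2)/(j+1)$ for all these $j$. Hence $c=0$ or $c=-1$. If $c=0$, then $\alpha_j$ is constant, and the moments of $\nu$ are those of $\nu_0$. If $c=-1$, then $\alpha_j/j$ is constant and $\nu=\delta_0$. This last case is excluded by $\phi(s)=s^2$, since $A_{\delta_0}(F(s^2))=0$ for every $F$ under consideration.
\end{proof}

Theorem~\ref{thm:main} also settles the case of the integral stochastic orders. For a matched pair, write $f\ge_{m+1}g$ if $(f-g)/(s-1)^{m+1}$ has non-negative coefficients. This is the usual stochastic order for $m=0$ and the convex order for $m=1$. The next statement is the counterpart, for heavy-tailed counts, of the representation of \cite{mu2024}.

\begin{corollary}
\label{cor:cx}
A non-trivial $T:\cP\to\bbR$ satisfies (N) and is non-decreasing for $\ge_{m+1}$ if and only if, for some probability measure $\pi$ on $[0,1]$, its verdicts are the signs of $\int\kappa_{f/g}\,d\pi$. Here $\kappa_\rho(s)=(s-1)^{-m-1}\log\rho(s)$, extended by continuity to $s=1$.
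\end{corollary}

\begin{proof}
Sufficiency is clear. Conversely, \eqref{eq:cx} with $h=1$ shows that $T$ satisfies (M), so $\Lambda$ is defined as above.

Let $\kappa_{f/g}$ be a polynomial which is positive on $[0,1]$, with $f$ and $g$ entire. Then $(f-g)/(s-1)^{m+1}$ is entire and positive on some $[0,b]$ with $b>1$. By Lemma~\ref{lem:smooth}(a), $fh_r\ge_{m+1}gh_r$ for large $r$, so $\Lambda(f/g)\ge0$. Since $\kappa_u=1/(m+1)$ and $\Lambda(u)=1$, there is a probability measure $\pi$ such that $\Lambda(\rho)=(m+1)\int\kappa_\rho\,d\pi$ whenever $\kappa_\rho$ is a polynomial. The identity extends to $\cG$ by polynomial approximation of $\eta_\rho$, because $\max|\kappa_\rho|\le\max|\eta_\rho|$.
\end{proof}

The coherent functionals form a strictly larger family. For $m=1$, the choice $\nu=\delta_0$ gives the verdicts of $-P(X=1)/P(X=0)$. This functional decreases when mass is spread from $2$ to $1$ and $3$, so it is not monotone for the convex order.

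\section{The tests for some families of distributions}
\label{sec:families}

\subsection{Poisson, Bell, Geometric and shifted Borel families}
Let $m=1$ and fix the mean $\mu$. Put $\lambda=\mu/(1+\mu)$ and define $\vartheta$ by $\vartheta e^\vartheta=\mu$. For the Poisson, Bell, Geometric and shifted Borel laws, $g'(s)/g(s)$ equals respectively
$$
\mu,\qquad\mu e^{-\vartheta(1-s)},\qquad\frac{\mu}{1+\mu(1-s)}=\frac{\lambda}{1-\lambda s},\qquad\frac{\lambda g(s)}{1-\lambda sg(s)},
$$
where in the last case $g(s)=\exp\{\lambda(sg(s)-1)\}$. For each $s\in[0,1)$ these four values are strictly decreasing, because $1<e^{\vartheta(1-s)}<1+\mu(1-s)$ and $g(s)<1$. The variances $\mu$, $\mu(1+\vartheta)$, $\mu(1+\mu)$ and $\mu(1+\mu)^2$ are strictly increasing. Hence every non-trivial coherent functional ranks the four laws strictly in this order.

All four laws are light, so Theorem~\ref{thm:shape} describes their alternatives completely. The noise cannot be dispensed with. Let $Y$ be Poisson with mean one and let $X$ be twice a Poisson variable with mean $1/2$. Then $f/g=u$ satisfies \eqref{eq:strict}, although the likelihood ratio vanishes at every odd integer and is positive at every even one.

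\subsection{Negative Binomial and Poisson--Tweedie families}
Let $m=2$, and fix the mean $\mu$ and the variance $\mu(1+d)$, with $d>0$. The Poisson--Tweedie laws with these moments can be indexed by $\gamma>0$ so that
$$
\frac{g'(s)}{g(s)}=\mu\Big(1+\frac{d(1-s)}{\gamma}\Big)^{-\gamma}.
$$
The values $\gamma=1/2,1,2$ give the Poisson--inverse Gaussian, Negative Binomial and P\'olya--Aeppli laws. For $s<1$ this expression is strictly decreasing in $\gamma$, and so is the third factorial cumulant $\mu d^2(1+1/\gamma)$. Hence every non-trivial coherent functional is strictly decreasing in $\gamma$. In particular, each of them separates the Negative Binomial model, fitted by mean and variance, from all the other members of the family.

\section{Asymptotic behaviour under fixed and contiguous alternatives}
\label{sec:asym}
Let $m\ge1$. Consider a model $\{g_\theta\}\subset\cP$ parametrized by the vector $\theta$ of its first $m$ moments, which ranges over an open set $\Theta\subset\bbR^m$. Given a random sample $X_1,\ldots,X_n$, let $\widehat f_n$ be the empirical p.g.f.\ and $\widehat\theta_n$ the vector of sample moments. With $\psi_\nu(\theta)=\Phi_\nu(g_\theta)$, put
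$$
\widehat T_\nu=\sqrt n\,\big(\Phi_\nu(\widehat f_n)-\psi_\nu(\widehat\theta_n)\big)
$$
when the sample contains a zero and $\widehat\theta_n\in\Theta$, and $\widehat T_\nu=0$ otherwise. In the first case $\widehat f_n$ and $g_{\widehat\theta_n}$ are matched. So, by \eqref{eq:Phi} and Theorem~\ref{thm:main}, the sample verdict of any non-trivial coherent functional is the sign of the corresponding $\widehat T_\nu$.

\begin{proposition}
\label{prop:asym}
Let $\psi_\nu$ be a $C^1$ function.
\begin{itemize}
\item[(i)] If the sample comes from $f\in\cP$ with moment vector $\theta\in\Theta$, then $\widehat T_\nu/\sqrt n\to\int\eta_{f/g_\theta}\,d\nu$ almost surely.
\item[(ii)] Put $j=m$ if $\int(1-s)^{-m}\nu(ds)<\infty$ and $j=m+1$ otherwise. Let $Y\sim g_\theta$ satisfy $\E[Y^{2j}]<\infty$, and define
$$
\tau(k)=A_\nu(s^k/g_\theta)-\sum_{i=1}^m\partial_i\psi_\nu(\theta)\,(k^i-\theta_i).
$$
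Let $w$ be bounded below, with $\E[w(Y)]=0$ and $\E[w(Y)^2]<\infty$. If the sample comes from the probabilities $p_k(1+w(k)/\sqrt n)$, then
$$
\widehat T_\nu\stackrel{d}{\longrightarrow}{\mathcal N}\big(\E[\tau(Y)w(Y)],\,\E[\tau(Y)^2]\big).
$$
The case $w=0$ is the null hypothesis.
\end{itemize}
\end{proposition}

\begin{proof}
By the strong law of large numbers and Scheff\'e's lemma, the empirical probabilities converge almost surely in $\ell^1$ with weights $(1+k)^{m+1}$. Hence $\widehat f_n\to f$ in $C^{m+1}[0,1]$, which gives (i).

For (ii), first let $w=0$. For each $i\le j$, the functions $k\mapsto(k)_is^{k-i}$ are non-negative, continuous and non-decreasing in $s\in[0,1]$, and have a square-integrable envelope. Their $L^2$ bracketing numbers are thus $O(\varepsilon^{-2})$, and they form a Donsker class (\citealt{vaart1998}, Theorem 19.5). Therefore $\widehat f_n-g_\theta=O_P(n^{-1/2})$ in $C^j[0,1]$. The functional $A_\nu$ is bounded on this space and vanishes on constants. Expanding the logarithm and $\psi_\nu$ gives
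$$
\widehat T_\nu=\frac{\tau(X_1)+\cdots+\tau(X_n)}{\sqrt n}+o_P(1),
$$
where $\tau(Y)$ has mean zero and finite variance. Under the null hypothesis, the log-likelihood ratio for a general $w$ equals $n^{-1/2}\sum_iw(X_i)-\E[w(Y)^2]/2+o_P(1)$. The Central Limit Theorem and Le Cam's third lemma complete the proof.
\end{proof}

Suppose that $\sigma^2(\theta)=\E[\tau(Y)^2]$ is positive and continuous. Then $\widehat T_\nu/\sigma(\widehat\theta_n)$ can be referred to the standard normal distribution. For $\nu=\nu_0$ the null limit needs moments of order $2m$, and the two-sided test is consistent against every $f\in\cP$ outside the model, with moment vector $\theta\in\Theta$, for which $f/g_\theta$ is monotone. When $m=1$ this is the test of \cite{dinoia2021} on a logarithmic scale, with their second-moment condition. For the other test in Theorem~\ref{thm:two}, the proposition requires moments of order $2m+2$.

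\section{Discussion}
\label{sec:disc}
The p.g.f.\ on $[0,1]$ is usually adopted in goodness-of-fit problems because it is easy to handle. Theorem~\ref{thm:main} shows that, among tests which compare one functional after a moment fit, it is forced by two qualitative requirements that do not mention transforms. The class $\Delta$ is forced in the same way, and Theorem~\ref{thm:shape} translates its analytic definition into a statement about likelihood ratios. Invariance under clustering then reduces the whole family to the two tests with which the subject began.

The scope of these conclusions should be kept in mind. They concern the sign of a contrast, so they do not cover omnibus distance statistics and do not rank the coherent tests by power. The domain also matters: for $m=1$, the functional $f(2)$ satisfies both requirements on the smaller set of entire p.g.f.s. Finite-sample performance has not been investigated here. Two questions about Theorem~\ref{thm:shape} remain open, namely how much noise is needed, and which tail condition completes \eqref{eq:strict} when neither law has an exponential moment.

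\end{document}
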